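# WHEN CAN THE ZERO OF A REGRESSION FUNCTION BE APPROXIMATED FROM BELOW?

Claude

*Autonomous unpublished manuscript*

A bounded regression function on $[0,1]$ which changes sign once is observed sequentially. A necessary and sufficient condition is given for an arbitrary family of such functions to admit a design which almost surely exceeds the zero only finitely often and, apart from an arbitrarily sparse set of control trials, converges to it. For families of nondecreasing functions that are continuous at the zero and defined by their behavior near it, the condition reduces to a common one-sided modulus of continuity. Anbar's recursion, with suitable constants, then succeeds without control trials. No design succeeds for all continuous increasing functions. For nondecreasing functions between two different power envelopes, the optimal almost sure order of the estimation error is found when $O(n^\kappa)$ overshoots are allowed. It has a threshold in $\kappa$, below which it involves a triple logarithm. The negative results assume normal errors. The positive results assume bounded variances or, for the rates, sub-Gaussian errors.

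*AMS subject classifications.* 62L20, 62L05.

*Key words and phrases.* Stochastic approximation, overdose control, sequential design, Baire category, optimal rate.

## 1. Introduction

Let $M$ be a bounded Borel function on $[0,1]$ such that, for some $\theta=\theta(M)\in(0,1)$,

$$M(\theta)=0,\qquad (x-\theta)M(x)>0\quad\text{for }x\ne\theta. \tag{1}$$

At the $n$th trial a level $X_n\in[0,1]$ is chosen and $Y_n=M(X_n)+Z_n$ is observed. A *procedure* is any measurable rule, possibly randomized, for choosing $X_n$ from the earlier trials. Let $\mathscr F_{n-1}$ be generated by those trials and the randomization up to the choice of $X_n$. The errors will satisfy one of the conditions

$$E(Z_n\mid\mathscr F_{n-1})=0,\qquad E(Z_n^2\mid\mathscr F_{n-1})\le\sigma^2\quad\text{for some unknown }\sigma<\infty, \tag{2}$$

$$E(e^{tZ_n}\mid\mathscr F_{n-1})\le e^{t^2/2}\quad\text{for all real }t. \tag{3}$$

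They are called *normal* if $Z_n$ is $N(0,1)$ given $\mathscr F_{n-1}$. A trial with $X_n>\theta$ is an *overshoot*, and $N_n$ is the number of overshoots in the first $n$ trials. The procedure *converges from below* if $X_n\to\theta$ and $\sup N_n<\infty$.

The problem arises when $\theta$ is the highest acceptable dose of a drug. Eichhorn and Zacks (1973) and Babb, Rogatko and Zacks (1998) control overdoses within parametric models. Anbar (1977) sought a distribution free method, and added a bias $b_n$ to the Robbins–Monro (R–M) process. With gain $1/n$, and with $\Pi$ denoting truncation to $[0,1]$, his recursion is

$$X_{n+1}=\Pi\big(X_n-n^{-1}(Y_n+b_n)\big). \tag{4}$$

Working on the whole line with gain $A/n$, he proved convergence from below when $|M|$ lies between two multiples of $|x-\theta|$ and has a second order expansion at $\theta$, under moment conditions on the errors. Later work on safe optimization avoids overshoots with high probability by using known Lipschitz or similar bounds (Sui, Gotovos, Burdick and Krause (2015); Wang, Wagenmaker and Jamieson (2021); Usmanova and Levy (2025)).

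All of these are sufficient conditions. The closest negative result known to me concerns finitely many doses. Azriel, Mandel and Rinott (2011) showed that no design settles almost surely on the correct dose for every increasing response curve. On a continuum Anbar's theorem shows that success is sometimes possible, and the question is where the boundary lies.

In this paper the boundary is determined. Section 2 gives a criterion for an arbitrary family, when a sparse set of trials is exempt from converging to $\theta$. Overshoots at those trials still count. The form of the criterion is suggested by the $F_\sigma$ criterion of Dembo and Peres (1994) for testing with finitely many errors from an i.i.d. sample, which goes back to Cover (1973). Here the statistician chooses the data, and part of the curve may be observed only finitely often.

Section 3 shows that, for locally defined families of monotone functions, (4) with suitable $b_n$ succeeds whenever any procedure does. It also shows that every procedure fails with probability one on a generic continuous increasing function. Sections 4 and 5 determine how much accuracy can be gained by allowing overshoots, for monotone functions between two different power envelopes. The impossibility statements are all proved for normal errors.

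## 2. A criterion for approximation from below

In this section $\mathscr M$ is any family of bounded Borel functions satisfying (1).

An *initial interval* is a set $[0,x]$ or $[0,x)$ with $0\le x\le1$. Given a probability measure $\mu$ on $[0,1]$, define the *section* of a function $g$ on an initial interval $J$ by

$$S(g,J)=(\mu(J),\,g1_J)\in\mathbb R\times L^2(\mu).$$

For $M\in\mathscr M$, the section $S(M,J)$ is *complete* if $J=[0,\theta(M)]$. It is *premature* if the endpoint $x$ of $J$ is less than $\theta(M)$.

For a given procedure and normal errors, let $P_M$ be the law of the experiment, and let $P_0$ be the law when the regression function is identically zero. The *design measure* is the average of Lebesgue measure and $\sum_n2^{-n}P_0(X_n\in\cdot)$.

**LEMMA 1.** *Let $\mu$ be the design measure and $J_i,J$ initial intervals. Suppose that $|M_i-M|\le\Delta$, and that $1_{J_i}\to1_J$ and $M_i1_{J_i}\to M1_J$ in $\mu$-measure. Put $\pi=P_M(X_n\in J\text{ for all }n>k)$. Then*

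$$\limsup_i P_{M_i}(X_n\in J_i\text{ for all }n>k)\le\pi+\{(e^{k\Delta^2}-1)\pi\}^{1/2}.$$

**PROOF.** Let $E_i$ be the event on the left. Let $P_i'$ be the law under which the first $k$ observations have regression function $M$ and the later ones $M_i$. The density $dP_{M_i}/dP_i'$ has mean one and second moment at most $e^{k\Delta^2}$. By Schwarz's inequality,

$$P_{M_i}(E_i)\le P_i'(E_i)+\{(e^{k\Delta^2}-1)P_i'(E_i)\}^{1/2}.$$

Write $\ell(a,y)=e^{ay-a^2/2}$. For $m>k$,

$$P_i'(E_i)\le E_0\prod_{n\le k}\ell(M(X_n),Y_n)\prod_{k<n\le m}1_{J_i}(X_n)\,\ell(M_i(X_n),Y_n).$$

The $P_0$-law of each $X_n$ is absolutely continuous with respect to $\mu$, so the integrand converges in probability. It is dominated by $\exp(c\sum_{n\le m}|Y_n|)$ for a constant $c$. Hence the right side tends to $P_M(X_n\in J,\ k<n\le m)$. Letting $m\to\infty$ gives $\limsup P_i'(E_i)\le\pi$. ∎

Fix an infinite set $C$ of positive integers with infinite complement. The trials with $n\in C$ are called *control trials*. The set $C$ may be as sparse as desired.

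**THEOREM 1.** *The following are equivalent.*

(a) *There is a procedure such that, for normal errors and every $M\in\mathscr M$, a.s. $\sup N_n<\infty$ and $\limsup X_n=\theta$.*

(b) *For some probability measure $\mu$ with support $[0,1]$, there is a countable union of closed subsets of $\mathbb R\times L^2(\mu)$ which contains every complete section and no premature section.*

(c) *There is a procedure such that, for all errors satisfying (2) and every $M\in\mathscr M$, a.s. $\sup N_n<\infty$ and $X_n\to\theta$ as $n\to\infty$ outside $C$.*

**PROOF.** Clearly (c) implies (a).

Assume (a), and let $\mu$ be the design measure. Let $F_k$ be the closure of the set of complete sections of those $M\in\mathscr M$ for which

$$|M|\le k,\qquad P_M(X_n\le\theta\text{ for all }n>k)\ge\tfrac12.$$

Every complete section lies in some $F_k$. Suppose a premature section $S(M,J)$ lies in $F_k$. It is then a limit of sections $S(M_i,J_i)$ of the kind just described. Initial intervals are nested, so $\mu(J_i)\to\mu(J)$ implies $1_{J_i}\to1_J$ in measure. Lemma 1 gives $P_M(X_n\in J\text{ for all }n>k)>0$, which contradicts $\limsup X_n=\theta$ a.s. Thus (b) holds.

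Now assume (b), with closed sets $F_1\subset F_2\subset\cdots$. Let $d_k(z,g)$ be the distance, truncated at 1, between $F_k$ and $\{S(g,J):J\subset[0,z)\}$. It is nonincreasing in $z$, and

$$|d_k(z,g)-d_k(z,g')|\le\|(g-g')1_{[0,z)}\|, \tag{5}$$

where the norm is that of $L^2(\mu)$. Every sequence of initial intervals has a monotone subsequence, so $\{S(M,J):J\subset[0,z)\}$ is compact. Therefore, for $M\in\mathscr M$,

$$d_k(z,M)>0\quad\text{for all }k\text{ and all }z<\theta. \tag{6}$$

Choose $k_0=k_0(M)\ge\sup|M|$ such that $F_{k_0}$ contains the complete section of $M$. Then

$$d_k(z,M)=0\quad\text{for all }k\ge k_0\text{ and all }z>\theta. \tag{7}$$

Let $\{z_j\}$ be dense in $[0,1]$ and include the atoms of $\mu$. Let $\{g_j\}$ be dense in $L^2(\mu)$, with $|g_j|\le j$.

*The procedure.* It works in rounds $t=1,2,\dots$ and has a state $(k,y)$, initially $(1,0)$. Trials outside $C$ are made at $y$. Round $t$ uses the next $2t^9$ control trials, in pairs. For each pair a fresh level $\xi$ is drawn from $\mu$ conditioned on $[0,y]$, and two observations $Y,Y'$ are taken at $\xi$. If $\mu[0,y]=0$, take $\xi=0$.

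For $j\le t$, multiply the averages of $(Y-g_j(\xi))(Y'-g_j(\xi))$ and of $Y1\{\xi>z_j\}$ by $\mu[0,y]$. This gives estimates $\hat e_j$ and $\hat m_j$ of

$$e_j=\|(M-g_j)1_{[0,y]}\|^2,\qquad m_j=\int_{(z_j,y]}M\,d\mu.$$

If some $\hat m_j>1/t$, the state is *reset* to $(k+1,0)$. Otherwise $y$ is raised to the largest $z\in\{z_1,\dots,z_t\}$, if there is one, such that $z>y$ and

$$\hat e_j+1/t+(k+j)^2\mu((y,z))<d_k(z,g_j)^2\quad\text{for some }j\le t. \tag{8}$$

*Its behavior.* Each estimation error is an average of $t^9$ martingale differences with second moments $O(t^4)$. By Chebyshev's inequality, the probability that one of the $2t$ errors exceeds $1/t$ in absolute value is $O(t^{-2})$. Hence a.s. all of them are at most $1/t$ from some round on. Only such rounds are considered below.

If $k\ge k_0$, then (8) gives $\|(M-g_j)1_{[0,z)}\|<d_k(z,g_j)$, and so $z\le\theta$ by (5) and (7). After a reset to an index $k\ge k_0$, therefore, $y$ never exceeds $\theta$, all $m_j\le0$, and no further reset occurs. So in every case there are finitely many resets. Eventually $k$ is constant, and the level $y_t$ of round $t$ is nondecreasing with a limit $y^*$.

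Suppose $y^*>\theta$, and choose $z_j\in(\theta,y^*)$. Since $\mu$ has full support, $m_j$ is eventually bounded below by a positive number. This forces another reset. Thus $y^*\le\theta$, and $\sup N_n<\infty$.

Suppose $y^*<\theta$. Choose $y'\in(y^*,\theta)$ and put $d=d_k(y',M)$, which is positive by (6). Choose $j$ with $\|M-g_j\|<d/4$. By (5), $d_k(z,g_j)\ge3d/4$ for $z\le y'$. Hence, for large $t$, (8) holds at every $z\in(y_t,y']$ for which

$$(k+j)^2\mu((y_t,z))<d^2/4.$$

If $y^*$ is an atom which $y_t$ never reaches, this applies eventually to $z=y^*$. In all other cases $\mu((y_t,z))\to\mu((y^*,z))$ for $z>y^*$, and it applies eventually to some $z_l>y^*$. Either conclusion contradicts the rule for raising $y$. Thus $y^*=\theta$, and (c) holds. ∎

## 3. Universality of the modified R–M process

In this section the criterion is made explicit for monotone functions. Let $\mathscr I$ be the set of nondecreasing functions which satisfy (1) and are continuous at $\theta$. Call $\mathscr M\subset\mathscr I$ *local* if, together with any $M$, it contains every $M'\in\mathscr I$ such that

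$$M'(\theta(M')+h)=M(\theta(M)+h)\quad\text{for all small }|h|.$$

Any assumption on the behavior of $M(\theta+h)$ as $h\to0$ defines a local family.

**THEOREM 2.** *For a local family $\mathscr M$, conditions* (a)–(c) *are equivalent to each of the following.*

(d) *There is a positive nondecreasing function $\omega$ on $(0,1]$, with $\omega(0+)=0$, such that every $M\in\mathscr M$ satisfies $M(\theta-h)=O(\omega(h))$ as $h\downarrow0$. The implied constant may depend on $M$.*

(e) *There are constants $b_n\downarrow0$ such that the process* (4) *converges from below a.s., for every $M\in\mathscr M$, every $X_1$ and all errors satisfying* (2).

**PROOF.** Clearly (e) implies (a).

Assume (b), with closed sets $F_k$. Fix $\theta_0\in(0,1)$ with $\mu\{\theta_0\}=0$. Let $\mathscr M_k$ consist of those $M\in\mathscr M$ with zero $\theta_0$, with $M(0)\ge-k$, and with complete section in $F_k$. For $0<h\le\theta_0$ put

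$$\omega_k(h)=\sup\{|M(\theta_0-h)|:M\in\mathscr M_k\},\qquad\sup\emptyset=0.$$

Suppose $\omega_k(0+)>c>0$. There are then $M_i\in\mathscr M_k$ and $h_i\to0$ with $M_i(\theta_0-h_i)\le-c$. By Helly's theorem a subsequence converges pointwise on $[0,\theta_0)$ to a nondecreasing $f$ with $-k\le f\le-c$.

Take any $M\in\mathscr M$ and $\theta_1\in(\theta_0,1)$, and a small $h>0$ with $M(\theta(M)-h)>-c$. Define $M'=f$ on $[0,\theta_0)$. For $x\ge\theta_0$ define $M'(x)=M(\theta(M)+v)$, where $v$ is $x-\theta_1$ truncated to $[-h,h]$. Then $M'\in\mathscr M$ by locality. Since $\mu\{\theta_0\}=0$, the complete sections of the subsequence converge to the premature section $S(M',[0,\theta_0))$. This contradicts (b), so $\omega_k(0+)=0$.

By locality, the behavior of each $M\in\mathscr M$ near its zero is shared by a member of some $\mathscr M_k$. Thus (d) holds with

$$\omega(h)=h+\sum_k2^{-k}k^{-1}\omega_k(\min(h,\theta_0)).$$

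Now assume (d). Put $h_n=n^{-1/4}$ and

$$b_n=\omega(h_n)^{1/2}+1/\log(n+1).$$

Then $M(\theta-h_n)=o(b_n)$ and $\sum b_n/n=\infty$. The martingale series $\sum j^{-3/4}Z_j$ converges a.s., so summation by parts gives

$$\zeta_n=\sum_{j\ge n}Z_j/j=o(h_n)\quad\text{a.s.}$$

The following fact is used twice. If $V_{n+1}\le\max(0,V_n-c_n)$ for large $n$, where $c_n\ge0$ and $\sum c_n=\infty$, then eventually $V_n\le0$.

Let $V_n=X_n-\theta-\zeta_n+h_n/2$, and let $n$ be large. If $X_{n+1}=0$, then $V_{n+1}<0$. Otherwise

$$V_{n+1}\le V_n-n^{-1}(M(X_n)+b_n).$$

If $X_n\ge\theta-h_n$, the right side is at most $V_n-b_n/(2n)$. If $X_n<\theta-h_n$, it is at most $-h_n/2+|\zeta_n|+|M(0)|/n<0$. Hence eventually $V_n\le0$, and so $X_n<\theta$.

Next fix $\varepsilon\in(0,\theta)$ and let $V_n'=\theta-2\varepsilon-X_n+\zeta_n$, with $n$ large. If $X_{n+1}=1$, then $V_{n+1}'<0$. Otherwise

$$V_{n+1}'\le V_n'+n^{-1}(M(X_n)+b_n).$$

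The right side is at most $V_n'-|M(\theta-\varepsilon)|/(2n)$ if $X_n\le\theta-\varepsilon$, and is negative if $X_n>\theta-\varepsilon$. Hence $\liminf X_n\ge\theta-2\varepsilon$. This proves (e). ∎

For example, the proof shows that the single choice $b_n=1/\log(n+1)$ works for every $M\in\mathscr I$ satisfying a Hölder condition of some order at $\theta$. No lower bound on the slope and no knowledge of the variance is needed. Note that $\sum b_n/n$ diverges, whereas Anbar required it to converge.

Continuity alone is not enough, and the failure is typical. Let $\mathscr C$ be the set of continuous strictly increasing functions with $M(0)<0<M(1)$, in the uniform topology. It is a $G_\delta$ subset of $C[0,1]$, and therefore a Baire space.

**THEOREM 3.** *Let the errors be normal. For every procedure there is a dense $G_\delta$ set of $M\in\mathscr C$ for which*

$$P_M(\sup N_n<\infty\ \text{ and }\ \limsup X_n=\theta)=0.$$

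**PROOF.** Let $\pi_k(M)=P_M(X_n\le\theta(M)\text{ for all }n>k)$. If $M_i\to M$ in $\mathscr C$, then $\theta(M_i)\to\theta(M)$. Lemma 1, with $J_i=[0,\max(\theta(M_i),\theta(M))]$ and $\Delta$ arbitrarily small, shows that $\pi_k$ is upper semicontinuous. The points at which every $\pi_k$ is continuous therefore form a dense $G_\delta$ set. Let $M$ be one of them.

Take $x\in(0,\theta)$ which is not an atom of the design measure, and put $\Delta=|M(x)|$. Let $\psi_i$ be continuous and nondecreasing, equal to 0 to the left of $x-1/i$ and to 1 from $x$ on. For large $i$, the function $M_i=M+\Delta\psi_i$ belongs to $\mathscr C$ and has zero $x$. By Lemma 1 with $J_i=J=[0,x]$,

$$\limsup_i\pi_k(M_i)\le P_M(\sup_{n>k}X_n\le x)+(e^{k\Delta^2}-1)^{1/2}.$$

Let $x\uparrow\theta$. Then $\Delta\to0$, and continuity of $\pi_k$ at $M$ gives $\pi_k(M)\le P_M(\sup_{n>k}X_n<\theta)$. Thus $P_M(\sup_{n>k}X_n=\theta)=0$ for every $k$. ∎

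**REMARK.** The control trials cannot be omitted from Theorem 1. The family $\{M\in\mathscr C:M(0)=-1-\theta(M)\}$ satisfies (c): estimate $\theta$ from $m$ control trials at 0, and subtract $m^{-1/3}$. But each $M'\in\mathscr C$ agrees near its zero with a member $M$ of this family. On the event $X_n\to\theta$ only finitely many trials distinguish $M$ from $M'$, so $P_M$ and $P_{M'}$ are equivalent there. A procedure converging from below on the family would thus do so with positive probability on all of $\mathscr C$, contrary to Theorem 3.

## 4. Auxiliary lemmas

This section prepares for the study of rates. Fix $0<\gamma<p$. Let $\mathscr H$ be the set of $M\in\mathscr I$ such that, for some $K\ge1$ depending on $M$,

$$K^{-1}|x-\theta|^p\le|M(x)|\le K|x-\theta|^\gamma,\qquad0\le x\le1. \tag{9}$$

Put $s=p/\gamma>1$ and $q=2p+s-1$.

For $0<\delta\le1$ and $\lambda\ge2$, a *$(\delta,\lambda)$-test* at $x$ is the following one-sided sequential probability ratio test. Observations are taken at $x$ until the sum $S_t$ of the first $t$ values of $Y+2\delta$ is at most $-\lambda/\delta$. The test is then *passed*. It may also be interrupted at a stopping time.

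**LEMMA 2.** *Assume* (3), *and condition on the past at the start of the test. If $M(x)\ge-\delta$, the test is passed with probability at most $e^{-2\lambda}$. If $M(x)\le-3\delta$, its duration $\tau$ satisfies $Ee^{\delta^2\tau/4}\le e^\lambda$.*

**PROOF.** In the first case $e^{-2\delta S_t}$ is a supermartingale, and the maximal inequality applies. In the second, $e^{\delta S_t+\delta^2t/2}$ is a supermartingale, so $P(\tau>t)\le e^{\lambda-\delta^2t/2}$ for integers $t\ge0$. Thus $\delta^2\tau/2$ is stochastically at most $\lambda+\frac12$ plus a standard exponential variable. Hence $Ee^{\delta^2\tau/4}\le2e^{1/4+\lambda/2}\le e^\lambda$. ∎

The lower bounds use a family of staircases. Fix $\varepsilon_1\le1/8$ with $\varepsilon_1^{s-1}\le1/16$, and put $\varepsilon_0=1$, $t_1=\frac12$. Let $\Omega$ be the set of sequences $u=(t_j,\varepsilon_j)_{j\ge1}$ with this first term and

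$$t_j\le t_{j+1}\le t_j+\varepsilon_j,\qquad\varepsilon_j^s\le\varepsilon_{j+1}\le\varepsilon_j/4.$$

Two sequences which first differ in the $j$th term are given distance $2^{-j}$. This metric is complete. A ball consists of all sequences with a prescribed initial segment.

Let $\theta_u=\lim t_j$, so that $t_j\le\theta_u\le t_j+2\varepsilon_j$. Let $\varphi$ be continuous and nondecreasing, equal to $-1$ on $(-\infty,-2]$, to 0 on $[-1,3]$ and to 1 on $[4,\infty)$. Define

$$M_u(x)=\sum_{j\ge1}(\varepsilon_{j-1}^p-\varepsilon_j^p)\,\varphi\Big(\frac{x-t_j}{\varepsilon_j}\Big). \tag{10}$$

**LEMMA 3.** *$M_u$ is a continuous member of $\mathscr H$ with zero $\theta_u$. If $u$ and $v$ share their first $j$ terms, then $|M_u-M_v|\le2\varepsilon_j^p$.*

**PROOF.** The terms of (10) after the $j$th have total absolute value at most $\varepsilon_j^p$. This gives continuity and the last assertion.

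Let $h=|x-\theta_u|$. The $j$th term is nondecreasing, vanishes if $h\le\varepsilon_j$, and has its full absolute value if $h\ge4\varepsilon_j$. If $\varepsilon_{j+1}<h\le\varepsilon_j$, it follows that

$$|M_u(x)|\le\varepsilon_j^p\le\varepsilon_{j+1}^\gamma\le h^\gamma.$$

If $4\varepsilon_{j+1}\le h<4\varepsilon_j$, then $|M_u(x)|\ge\varepsilon_j^p\ge(h/4)^p$. Here $j\ge1$. Finally $|M_u|\le1$, with equality for $h\ge4\varepsilon_1$. This proves (9). ∎

Write $P_u$ for $P_{M_u}$.

**LEMMA 4.** *Fix a procedure, positive integers $m,m'$, and $v\in\Omega$ with $t_{j+1}=t_j+\varepsilon_j$. There are a point $t\in[t_j,t_j+\varepsilon_j/2]$ and an interval $I$ with the following properties. The number $W_n$ of the first $n$ trials made in $I$ satisfies*

$$E_vW_n\le20n\varepsilon_j^{s-1}\quad\text{for }n=m,m'. \tag{11}$$

*If $u$ shares its first $j$ terms with $v$ and has next term $(t,\varepsilon_j^s)$, then*

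$$M_u=M_v\ \text{ on }[0,\theta_u]\setminus I,\qquad\theta_u\le t_j+5\varepsilon_j/8. \tag{12}$$

**PROOF.** Consider the points $t=t_j+5l\varepsilon_j^s$, $l=0,1,\dots$, in $[t_j,t_j+\varepsilon_j/2]$. There are at least $\varepsilon_j^{1-s}/10$ of them, and the intervals $I=[t-2\varepsilon_j^s,t+2\varepsilon_j^s]$ are disjoint. The sum of $E_vW_m/m+E_vW_{m'}/m'$ over these intervals is at most 2, so one of them satisfies (11).

To the left of $I$, the terms of (10) after the $j$th sum to $-\varepsilon_j^p$ for both $u$ and $v$. Also $\theta_u\in I$ and $2\varepsilon_j^s\le\varepsilon_j/8$. This gives (12). ∎

Two standard facts will be used. For a bounded stopping time $\nu$, the Kullback–Leibler divergence of $P_u$ from $P_v$ on $\mathscr F_\nu$ is

$$D(u,v;\nu)=\tfrac12E_u\sum_{n\le\nu}(M_u-M_v)^2(X_n). \tag{13}$$

For $G\in\mathscr F_\nu$ it is at least $P_u(G)\log(1/P_v(G))-\log2$. Consequently

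$$P_u(G)\ge\tfrac12\ \text{ and }\ D(u,v;\nu)\le\tfrac12\log j\quad\text{imply}\quad P_v(G)\ge1/(4j). \tag{14}$$

## 5. The optimal rate with a limited number of overshoots

In this section the lemmas are applied to procedures which make $O(n^\kappa)$ overshoots, where $0\le\kappa\le1$. An estimate of $\theta$ based on $n$ trials is denoted by $T_n$. For $n\ge16$ define

$$\rho_n=\begin{cases}\big(n^{-1}\log\log\log n\big)^{1/q},&\kappa\le2p/q,\\[1mm]\big(n^{-\kappa}\log\log n\big)^{1/(2p)},&\kappa>2p/q.\end{cases}$$

**THEOREM 4.** *Let $0<\gamma<p$.*

(i) *If $\kappa\le2p/q$, there is a procedure, depending only on $p$ and $\gamma$, such that under* (3), *for every $M\in\mathscr H$, a.s. $\sup N_n<\infty$ and $\theta-X_n=O(\rho_n)$.*

(ii) *If $\kappa>2p/q$, there are a procedure and estimates, depending only on $p$ and $\kappa$, such that under* (3), *for every $M\in\mathscr H$, $N_n\le n^\kappa$ and a.s. $T_n-\theta=O(\rho_n)$.*

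(iii) *For normal errors and any $\kappa\in[0,1]$, no procedure and estimates satisfy both $N_n=O(n^\kappa)$ and $T_n-\theta=o(\rho_n)$ a.s. for every continuous $M\in\mathscr H$.*

**PROOF OF (i).** The procedure consists of runs $r=2,3,\dots$, each begun when its predecessor is abandoned. Run $r$ starts at level 0 and has stages $i=1,2,\dots$. Put

$$\delta_i=2^{-ip},\qquad w_i=r^{-1/\gamma}2^{-is},\qquad R_i=\lceil(3r)^{1/p}2^{1-i}/w_i\rceil,\qquad Q_i=i+2^{i(s-1)/2},$$

$$\lambda_{im}=\begin{cases}r+i,&m\le Q_i,\\r+\log\log(i+2),&m>Q_i,\end{cases}\qquad\Lambda_i=\sum_{m\le R_i}\lambda_{im}.$$

Stage $i$ has $L_i=\lceil8\Lambda_i/\delta_i^2\rceil$ trials, spent on successive tests. The $m$th is a $(\delta_i,\lambda_{im})$-test at the current level. When it is passed, the level is raised by $w_i$ and truncated at 1. A test unfinished at the end of the stage is dropped. The run is abandoned as soon as $R_i$ tests are passed in some stage $i$, or the sum of its first $n$ observations exceeds $rn^{2/3}$ for some $n$. Probabilities below are conditional on the start of the run.

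*Progress.* Call stage $i$ *late* if it is completed at a level where $M\le-3\delta_i$. Its $L_i$ trials then belong to at most $R_i$ tests, all made at such levels. Count the duration of any other test as zero. Lemma 2, successive conditioning and Markov's inequality give

$$P(\text{stage }i\text{ is late})\le e^{\Lambda_i-\delta_i^2L_i/4}\le e^{-r-i}. \tag{15}$$

If $i=1$ or stage $i-1$ is not late, then by (9) stage $i$ starts at a level $x_0$ with

$$\theta-x_0<(3K)^{1/p}2^{1-i}. \tag{16}$$

*Overshoots.* Let $r\ge K$, and consider such a stage with $x_0\le\theta$. The level crosses $\theta$ exactly when test number

$$m=\lfloor(\theta-x_0)/w_i\rfloor+1\le R_i$$

is passed. That test is made where $|M|\le Kw_i^\gamma\le\delta_i$. Let $a_i=\sup\{\theta-x:M(x)\ge-\delta_i\}$, a nonrandom nonincreasing sequence. Lemma 2 bounds the conditional probability of crossing in three cases.

1. If $m\le Q_i$, the bound is $e^{-2(r+i)}$.
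2. If $m>Q_i$ and $a_i\ge iw_i$, the last $i$ tests are all made where $M\ge-\delta_i$. The bound is $e^{-2ri}$.
3. If $m>Q_i$ and $a_i<iw_i$, the bound is $e^{-2r}(\log(i+2))^{-2}$.

The third bound is not summable, but the third case is possible only for a sparse set of $i$. Fix an integer $b$ with $2^{p(b-1)}\ge3$. If the third case occurs with $i>b$, then $M(x_0)>-3\delta_{i-1}\ge-\delta_{i-b}$ and $\theta-x_0\ge(Q_i-1)w_i$. So $i$ belongs to the nonrandom set

$$B=\{i>b:\ a_i<iw_i,\ \ a_{i-b}\ge2^{i(s-1)/2}w_i\}.$$

If $i,i'\in B$ and $i'\ge i+b$, then $a_{i'-b}\le a_i$, whence

$$2^{-i'(s+1)/2}<i\,2^{-is}.$$

Fix $1<\chi<2s/(s+1)$. It follows that $i'\ge\chi i$ once $i$ exceeds a constant depending only on $s$. Thus $B$ has at most $b$ elements in $[\chi^l,\chi^{l+1})$ for large $l$. Hence $\sum_{i\in B}(\log(i+2))^{-2}$ is bounded by a constant depending only on $p$ and $\gamma$.

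Together with (15), this shows that the probability of a late stage or a crossing in run $r$ is $O(e^{-r})$. By (3), the probability that the first $n$ errors of the run sum to more than $rn^{2/3}$ for some $n$ is at most $\sum_n\exp(-r^2n^{1/3}/2)$. This also tends to zero as $r\to\infty$. If none of these events occurs, the run is never abandoned. So a.s. there is a last run.

*The last run.* Its levels are nondecreasing. If one exceeded $\theta$, the averages of its observations would have a positive lower limit, by the martingale strong law, and it would be abandoned. Hence $\sup N_n<\infty$.

By (15) only finitely many of its stages are late, so (16) holds for all large $i$. For fixed $r$, $L_i\asymp2^{iq}\log\log i$. A trial $n$ in stage $i$ thus has $n\asymp2^{iq}\log\log i$, which means $2^{-i}\asymp\rho_n$. ∎

**PROOF OF (ii).** Use ordinary noisy bisection at the trials where $\lfloor n^\kappa\rfloor$ increases, and make all other trials at 0. Put $l_j=(3/4)^j$. Round $i$ starts from the interval $[0,1]$. For $j=0,\dots,i-1$, take $\lceil(l_jl_i)^{-p}\log(i+1)\rceil$ observations at the midpoint of the current interval. Discard its right quarter if their mean is positive, and its left quarter otherwise. Let $T_n$ be the final midpoint of the last completed round.

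If $\theta$ is discarded at step $j$, it is at least $l_j/4$ from the midpoint and the mean has the wrong sign. By (3) and (9), this has probability at most $(i+1)^{-c(l_j/l_i)^p}$, where $c=c(K,p)>0$. For a suitable $j_0$ this is at most $(i+1)^{-3}$ whenever $j\le i-j_0$. By the Borel–Cantelli lemma the error of round $i$ is a.s. $O(l_i)$. The first $i$ rounds use a number of observations of order $l_i^{-2p}\log i$, and the assertion follows. ∎

**PROOF OF (iii).** It suffices to treat $\kappa\ge2p/q$. Suppose such a procedure and estimates exist.

*Reduction to uniform bounds.* For $A=1,2,\dots$ consider the sets

$$\{u\in\Omega:P_u(N_n>An^\kappa\text{ for some }n)\le1/20\}.$$

They cover $\Omega$, and they are closed. Indeed, if $u_i\to u$, then $\theta_{u_i}\to\theta_u$, and by Lemma 3 the laws of any fixed number of trials converge in total variation. The indicator of a violation within those trials is lower semicontinuous in $\theta$, so Fatou's lemma applies. By Baire's theorem one of these sets contains a ball. Fix its $A$, and put

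$$\beta=1/(100A),\qquad\eta=\beta^{1/(2p)}/10.$$

Repeat the argument inside this ball, with the events that $|T_n-\theta_u|>\eta\rho_n$ for some $n\ge n_0$. This gives an $n_0$ and a ball $\Omega'$ such that

$$P_u(\tau_u<\infty)\le1/10\qquad(u\in\Omega'). \tag{17}$$

Here $\tau_u$ is the first $n$ at which more than $An^\kappa$ trials have been made above $\theta_u$, or at which $n\ge n_0$ and $|T_n-\theta_u|>\eta\rho_n$. Up to time $\tau_u\wedge n$, at most $2An^\kappa$ trials are made above $\theta_u$. Let $\Omega'$ be specified by its first $j_1\ge3$ terms.

*The case $\kappa=2p/q$.* A sequence $u\in\Omega'$ will be constructed with $\varepsilon_{j+1}=\varepsilon_j^s$ for $j\ge j_1$. Put

$$n_j=\lceil\beta\varepsilon_j^{-q}\log j\rceil.$$

Then $\log\log\log n_j\sim\log j$, so $\eta\rho_{n_j}\le\varepsilon_j/8$ for large $j$.

Given the first $j\ge j_1$ terms of $u$, let $v^j$ be any continuation with $t_{j+1}=t_j+\varepsilon_j$. Choose the next term of $u$ by Lemma 4, applied to $v^j$, $n_{j-1}$ and $n_j$. For the resulting $u$, Lemma 3 and (11)–(13) give

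$$D(v^j,u;\tau_u\wedge n)\le40n\varepsilon_j^q+4A(n\varepsilon_j^q)^{2p/q},\qquad n=n_{j-1},\,n_j.$$

For $n=n_{j-1}$ this tends to zero. For $n=n_j$ it is eventually at most $\frac12\log j$, since $2p<q$.

By (12), $\theta_{v^j}-\theta_u\ge3\varepsilon_j/8$. For large $j$, the estimate $T_{n_j}$ cannot be within $\eta\rho_{n_j}$ of both zeros. So (17), applied to $v^j$, gives $P_{v^j}(\tau_u\le n_j)\ge9/10$. By Pinsker's inequality and (17),

$$P_{v^j}(\tau_u\le n_{j-1})\le1/10+o(1).$$

Thus $G_j=\{n_{j-1}<\tau_u\le n_j\}$ eventually has $P_{v^j}$-probability at least $\frac12$. By (14), $P_u(G_j)\ge1/(4j)$ for all large $j$. This is impossible, because the $G_j$ are disjoint.

*The case $\kappa>2p/q$.* Let $v\in\Omega'$ have $t_{j+1}=t_j+\varepsilon_j$ and $\varepsilon_{j+1}=\varepsilon_j/4$ for $j\ge j_1$. Put

$$n_j=\lceil(\beta\varepsilon_j^{-2p}\log j)^{1/\kappa}\rceil.$$

Now $\log\log n_j\sim\log j$, and again $\eta\rho_{n_j}\le\varepsilon_j/8$ for large $j$. Also $\sum n_j\varepsilon_j^q<\infty$.

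For $j\ge j_1$, apply Lemma 4 to $v$ with $m=m'=n_j$, and let $u^j\in\Omega'$ be a sequence as described there. Write $\tau_j=\tau_{u^j}$. Let $\sigma_j$ be the first $n$ with $W_n\ge\varepsilon_j^{-2p}$. By (11),

$$P_v(\sigma_j\le n_j)\le20n_j\varepsilon_j^q.$$

By Lemma 3, (12) and (13), for large $j$,

$$D(u^j,v;\tau_j\wedge\sigma_j\wedge n_j)\le4+4A\varepsilon_j^{2p}n_j^\kappa\le\tfrac12\log j.$$

The event $\{\tau_j>\sigma_j\wedge n_j\}$ has $P_{u^j}$-probability at least $9/10$. Hence (14) gives

$$P_v(\tau_j>n_j)\ge1/(4j)-20n_j\varepsilon_j^q,$$

and these probabilities have an infinite sum.

If $l>j$, however, then $\theta_{u^l}\ge t_j+\varepsilon_j\ge\theta_{u^j}+3\varepsilon_j/8$. So $T_{n_j}$ cannot be within $\varepsilon_j/8$ of both zeros. The events $\{\tau_j>n_j\}$ are therefore disjoint from some $j$ on, a contradiction. ∎

Thus $O(n^{2p/q})$ overshoots give no better order of accuracy than finitely many. Beyond this threshold the order is that obtainable from $n^\kappa$ unrestricted trials, and the remaining trials do not improve it.

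For example, take $\gamma=1$, which is Anbar's upper bound on $|M|$, and $p=2$. The optimal rate from below is $(n^{-1}\log\log\log n)^{1/5}$, and it remains optimal when $O(n^{4/5})$ overshoots are allowed. The unrestricted rate is $(n^{-1}\log\log n)^{1/4}$.

**REMARK.** Iterated logarithm lower bounds without a restriction on the design are due to Farrell (1964); see also Duchi and Haque (2024). The summation over disjoint events used above is a device from that literature, as in Chen and Li (2015). The third logarithm appears because a long plateau followed by a rise of nearly maximal steepness can recur, under (9), only at doubly exponentially separated scales.
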